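# Teaching Any Two-Layer Network with $d+1$ Examples: The Sample Complexity of Online Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network that follows a sequence of teacher checkpoints often generalizes better than one that fits only the final teacher, although both see the same inputs and end with the same labels. We study how much such a sequence can convey. We prove that any $d+1$ affinely independent inputs in $\mathbb R^d$ suffice to teach every two-layer ReLU network, of any width and to any accuracy. The student is randomly initialized, runs plain gradient descent for polynomially many steps, and stays close to its current labels throughout. The labels do not depend on its initialization. Fewer than $d$ inputs do not suffice, whereas offline distillation with finite-precision labels needs a number of inputs proportional to the number of teacher parameters. With designed inputs and large gradient steps, a similar result holds for residual networks of any depth.

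## 1 Introduction

In knowledge distillation a student network is trained on the predictions of a teacher (Hinton et al., 2015). In *offline* distillation these labels are fixed. In *online* distillation they come from a sequence of checkpoints that ends at the teacher (Jin et al., 2019). Harutyunyan (2023, Chapter 6) and Harutyunyan et al. (2023) find that online distillation can be much more effective, particularly when the student lacks the teacher's inductive bias. They relate this to the supervision complexity of the labels under the student's neural tangent kernel.

Their work leaves a basic question open. Both procedures use the same inputs and finish with the same labels. A kernel student that fits these labels ends at the same function either way, so a fixed kernel cannot account for the difference. *How much can a student learn from the path that its labels take?* They also ask whether students fall behind their teachers for lack of capacity or because of optimization (see also Cho and Hariharan, 2019; Stanton et al., 2021).

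We show that the path can carry the entire teacher, and that gradient descent can extract it efficiently.

### 1.1 Our contributions

1. Offline distillation of a teacher of width $k$ needs $\Omega(kd/B)$ inputs when labels have $B$ bits, whatever the student and however the labels are chosen (Section 2).
2. Online distillation needs only $d+1$ inputs, which can be any affinely independent points of the training set. This is our main result, and it is optimal up to one input (Section 3).
3. A residual network of any depth, trained end to end, can be taught through $d+5$ designed inputs, where $d$ is the dimension of the teacher's residual stream (Section 4).

Our checkpoints are constructed from the teacher's weights. The results describe what online distillation can achieve, and make no claim about the checkpoints of an ordinary training run.

**Problem setting.** Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le 1/2\}$, $\bar x=(x,1)$ and $\sigma(z)=\max(z,0)$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. A *teacher* is a network of any finite width,
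$$g(x)=\sum_c s_c\,\sigma(\langle q_c,\bar x\rangle),\qquad s_c\in\{\pm1\},\qquad \sum_c\|q_c\|\le 1 .$$
The *student* is
$$f(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(\langle w_j,\bar x\rangle),$$
with independent uniform signs $a_j$ and independent initial weights $w_j^0\sim\mathcal N(0,\alpha^2I_{d+1})$. As in Arora et al. (2019), the signs stay fixed. Given inputs $\boldsymbol x=(x_1,\dots,x_n)$ and labels $y^t\in\mathbb R^n$, the student takes the step
$$w_j^{t+1}=w_j^t+\eta\,a_j\sum_{i=1}^n r_i^t\,\mathbf 1\{\langle w_j^t,\bar x_i\rangle>0\}\,\bar x_i,\qquad r^t=y^t-f_t(\boldsymbol x).\tag{1}$$
This is gradient descent on $\frac12\|y^t-f(\boldsymbol x)\|^2$ with learning rate $m\eta$. The label sequence is fixed before the student is initialized. We denote by $G$ the matrix $G_{il}=\langle\bar x_i,\bar x_l\rangle$ and by $\lambda$ its smallest eigenvalue.

## 2 Limitations of offline distillation

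With fixed labels, the student can learn no more than the labels can encode.

**Theorem 1.** Let $2k\le e^{d/16}$ and $\epsilon=1/(300k^2\sqrt d)$. Let $g(x)=\frac1k\sum_{c=1}^k\sigma(\langle q_c,x\rangle)$, where the $q_c$ are independent uniform unit vectors. Fix any $n$ inputs and any randomized learning algorithm. The probability that some vector of $B$-bit labels makes the algorithm return $f$ with $\|f-g\|_\infty\le\epsilon$ is at most
$$2^{nB}e^{-kd/16}.$$

The labels here need not be the teacher's predictions, so no choice of temperature or other relabeling avoids the bound.

**Kernel students gain nothing from checkpoints.** For a linearized student with kernel $K$, every gradient update lies in the span of the same $n$ vectors. If $K(\boldsymbol x,\boldsymbol x)$ is invertible, then
$$f_t=f_0+K(\cdot,\boldsymbol x)K(\boldsymbol x,\boldsymbol x)^{-1}\big(f_t(\boldsymbol x)-f_0(\boldsymbol x)\big)$$
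for every label sequence. Once such a student fits the last checkpoint, the earlier ones leave no trace.

## 3 Online distillation with $d+1$ inputs

**Theorem 2.** There is a universal constant $C$ with the following property. Let $x_1,\dots,x_{d+1}\in\mathcal X$ be affinely independent, let $g$ be any teacher, let $\epsilon\in(0,1]$, and put $N=d/(\lambda\epsilon)$. For all $0<\alpha\le N^{-C}$ and $0<\eta\le\alpha^2$, there are $T\le N^C/\eta$ and labels satisfying
$$\|y^t\|\le N^C\ \text{ for all } t,\qquad y^t=g(\boldsymbol x)\ \text{ for } t\ge T,$$
such that for every width $m\ge\alpha^{-3}$, with probability at least $1-e^{-1/\alpha}$:

- **(a)** $\|y^t-f_t(\boldsymbol x)\|\le\epsilon$ for all $t\ge0$;
- **(b)** $f_t(\boldsymbol x)\to g(\boldsymbol x)$ as $t\to\infty$;
- **(c)** $\|f_t-g\|_\infty\le\epsilon$ for all $t\ge T$.

Property (a) says that the student follows its checkpoints. Property (b) says that it ends at a global minimum of the offline objective. Property (c) says that this minimum agrees with the teacher on the whole domain.

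With $\alpha=N^{-C}$ and $\eta=\alpha^2$, the required width and number of steps are polynomial in $d$, $1/\lambda$ and $1/\epsilon$. Neither depends on the teacher's width. Labels with $O(\log N)$ bits suffice (Remark A.1). On the teachers of Theorem 1, online distillation therefore reduces the number of inputs from $\tilde\Omega(kd)$ to $d+1$.

**Remark 1.** The teacher need not satisfy any separation or nondegeneracy condition. For example, parities on a hypercube are teachers up to a polynomial rescaling, and gradient methods of limited precision cannot learn them efficiently from their true labels (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2020). For our student, once it is polynomially wide, a suitable path removes the optimization obstacle.

At most one input can be saved.

**Proposition 3.** For any $n<d$ inputs there is a teacher $g$ such that, for every label sequence and every $t$, the probability of $\|f_t-g\|_\infty<1/4$ is at most $1/2$.

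### 3.1 How the path carries the teacher

By (1), a residual on input $i$ shifts the hidden units that are active on $x_i$ and leaves the others in place. Other inputs can be used to change which units are active on $x_i$. These shifts do not commute, so a sequence of them can displace one group of units relative to another.

We use this to cut the Gaussian initialization into groups of prescribed probability, and to move each group onto a multiple of one teacher unit. Only the probabilities matter, which is why the labels need not depend on the initialization.

The main difficulty is that we control labels and not residuals. The student's errors feed back into its updates, and a direct Grönwall bound would require exponential width. We therefore keep almost all moving units in two large *reservoirs*. They supply a well-conditioned kernel that damps the errors, and they change their activation patterns only four times during the long phase of training. At the end they cancel each other up to an affine function.

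### 3.2 Transferring an inductive bias

Consider the teacher $g(x)=\frac1d\sum_{c=1}^d\sigma(x^{(c)})$, where $x^{(c)}$ is the $c$-th coordinate. It is a convolutional network with one filter and average pooling. Call a learning algorithm *rotation equivariant* if rotating the training inputs rotates the law of the returned function. Gradient descent on a fully connected network of any depth with an isotropic Gaussian first layer is an example.

**Corollary 4.** Let $g$ be this teacher, let the inputs be independent and uniform on $\mathcal X$, and let $\epsilon=1/(300d^{5/2})$.

- **(a)** With probability at least $0.99$ over $d+1$ inputs, Theorem 2 applies with $N\le\mathrm{poly}(d)$.
- **(b)** For any rotation equivariant algorithm given $n$ inputs, the probability that some vector of $B$-bit labels yields $\|f-g\|_\infty\le\epsilon$ is at most $2^{nB}(2de^{-d/16})^{\lfloor d/2\rfloor}$.

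Thus a fully connected student can acquire this teacher online from $d+1$ examples, but needs $\Omega(d^2/B)$ offline.

## 4 Extension to deep residual networks

If we may design the inputs and give up property (a), depth is not an obstacle. Let $D=d+2$ and consider the student
$$h_0=x\in\mathbb R^D,\qquad h_\ell=h_{\ell-1}+\frac1m\sum_{j=1}^m v_{\ell j}\,\sigma(\langle w_{\ell j},h_{\ell-1}\rangle),\qquad \ell=1,\dots,L .$$
The $v_{\ell j}$ are uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ and stay fixed. The $w_{\ell j}$ start from $\mathcal N(0,\alpha^2I_D)$, and all these variables are independent. All blocks are trained together by gradient descent on $\frac12\sum_i\|y_i^t-h_L(x_i)\|^2$ with learning rate $m\eta$. We write $h'$ for the first $d$ coordinates of $h$.

The teacher iterates $h'\mapsto h'+F(h')$, where
$$F_o(h')=\sum_{s=\pm1}\sum_{c=1}^k s\,\sigma(\langle q_{osc},h'\rangle),\qquad \|q_{osc}\|\le1,\qquad o=1,\dots,d .$$

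**Theorem 5.** There are a universal constant $C$ and $d+5$ inputs, depending only on $d$, with the following property. For every such $F$, every $\epsilon\in(0,1/2]$, $m\ge(dkL/\epsilon)^C$ and $0<\eta\le\alpha\le m^{-C}$, there is a sequence of $8k+4$ labelings, independent of the initialization, after which the following holds with probability at least $1-\epsilon$. For every test input $(x',0,0)$ and every $\ell\le L$ with $\|h'_0\|,\dots,\|h'_{\ell-1}\|\le1$,
$$\|h'_\ell-h'_{\ell-1}-F(h'_{\ell-1})\|\le\epsilon .$$

**Remark 2.** This covers every NAND circuit with $d-1$ wires and depth at most $L$. Give each wire a coordinate, and let $h^{(1)}=1$ be a constant. Set $F_o=0$ for the constant and the input wires. For a gate $o$ reading wires $i$ and $j$, start its coordinate at $0$ and set
$$F_o(h)=\sigma(3.5h^{(1)}-2h^{(i)}-2h^{(j)})-\sigma(2.5h^{(1)}-2h^{(i)}-2h^{(j)})-h^{(o)} .$$
This has the required form with $k=O(1)$. The student is positively homogeneous, so $\epsilon=1/(200L\sqrt d)$ gives error at most $0.01/L$ per block on the ball of radius $2\sqrt d$. The gates saturate, and by induction every coordinate stays within $0.02$ of its value under the teacher.

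## 5 Related work

**Theory of distillation.** Phuong and Lampert (2019) show that $d$ inputs suffice to distill a linear teacher, and Ji and Zhu (2020) study linearized networks. Theorem 2 gives essentially the linear count for nonlinear teachers. The closest result on checkpoints is due to Panigrahi et al. (2025). They prove that an intermediate checkpoint lets a student learn a $k$-sparse parity from $\tilde O(2^kd^2\epsilon^{-2})$ fresh samples. Their checkpoints arise from training, which ours do not. Our result covers all two-layer teachers and uses no fresh samples.

**Machine teaching.** Liu et al. (2017) and Lessard et al. (2019) treat the teaching of a gradient learner as a control problem, and Liu et al. (2021) restrict the teacher to choosing labels. Their guarantees concern convex learners, and their teachers typically observe the learner's weights. Andersson et al. (2023) study label control through the neural tangent kernel. Shumailov et al. (2021) manipulate training empirically through the order of the data.

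**Path dependence and control.** Li et al. (2022) study the weights reachable under time-dependent losses and identify commutation of gradient fields as the key property; see also Marcotte et al. (2023). Moving one half-space while freezing its complement is an idea from the control of neural ODEs (Ruiz-Balet and Zuazua, 2023). There the weights are chosen freely in order to move data points. Here the weights are moved, the directions are fixed by the data, and the controls are available only through the student's residuals.

**Universality of gradient descent.** Abbe and Sandon (2020) and Welper (2020) emulate arbitrary algorithms using specially constructed networks. Daniely (2026) learns deep hierarchical models by layerwise training with intermediate labels. The symmetry argument in Corollary 4 follows Ng (2004) and Li et al. (2021).

## 6 Conclusion and future work

We showed that the number of inputs needed for online distillation of two-layer networks is set by the input dimension, while for offline distillation it grows with the size of the teacher. In particular, the final labels and their supervision complexity under the initial kernel do not determine what an online student learns.

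Our polynomial bounds are large, and our intermediate labels are much larger than the teacher's outputs. It would be useful to find short paths, and to learn how much of this effect ordinary checkpoints realize. It is also open whether deep students can be taught in polynomial time from $O(d)$ arbitrary inputs while following their labels closely.

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- V. Andersson, B. Varga, V. Szolnoky, A. Syrén, R. Jörnsten, and B. Kulcsár. Controlled descent training. arXiv:2303.09216, 2023.
- S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
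- J. H. Cho and B. Hariharan. On the efficacy of knowledge distillation. *ICCV*, 2019.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- H. Harutyunyan. *On Information Captured by Neural Networks: Connections with Memorization and Generalization*. PhD thesis, arXiv:2306.15918, 2023.
- H. Harutyunyan, A. S. Rawat, A. K. Menon, S. Kim, and S. Kumar. Supervision complexity and its role in knowledge distillation. *ICLR*, 2023.
- G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- G. Ji and Z. Zhu. Knowledge distillation in wide neural networks: risk bound, data efficiency and imperfect teacher. *NeurIPS*, 2020.
- X. Jin et al. Knowledge distillation via route constrained optimization. *ICCV*, 2019.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.
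- Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- W. Liu, Z. Liu, H. Wang, L. Paull, B. Schölkopf, and A. Weller. Iterative teaching by label synthesis. *NeurIPS*, 2021.
- S. Marcotte, R. Gribonval, and G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- A. Panigrahi, B. Liu, S. Malladi, A. Risteski, and S. Goel. Progressive distillation induces an implicit curriculum. *ICLR*, 2025.
- M. Phuong and C. Lampert. Towards understanding knowledge distillation. *ICML*, 2019.
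- D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.
- S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.
- I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.
- S. Stanton, P. Izmailov, P. Kirichenko, A. Alemi, and A. G. Wilson. Does knowledge distillation really work? *NeurIPS*, 2021.
- G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma A.1.** Let $g=\frac1k\sum_c\sigma(\langle q_c,\cdot\rangle)$ and $g'=\frac1k\sum_c\sigma(\langle q'_c,\cdot\rangle)$, each with $k$ unit vectors, and let $\epsilon=1/(300k^2\sqrt d)$. If $\|g-g'\|_\infty\le2\epsilon$, then for every $c$ there is $c'$ with $|\langle q_c,q'_{c'}\rangle|\ge1/2$.

*Proof.* Suppose this fails for $c$, and let $\xi$ be a standard Gaussian vector in $q_c^\perp$. Each $\langle q'_{c'},\xi\rangle$ has variance at least $3/4$, so its absolute value is below $1/(4k)$ with probability at most $1/(4k)$. Also $P(\|\xi\|>2\sqrt d)\le1/4$. Hence some $x=\xi/(8\sqrt d)\in q_c^\perp$ has $\|x\|\le1/4$ and
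$$|\langle q'_{c'},x\rangle|\ge\tau:=1/(32k\sqrt d)\quad\text{for all } c'.$$
The function $g'$ is affine between $x-\tau q_c$ and $x+\tau q_c$. All terms of $g$ are convex, so
$$g(x+\tau q_c)+g(x-\tau q_c)-2g(x)\ge\tau/k>8\epsilon,$$
a contradiction. ∎

*Proof of Theorem 1.* Fix the randomness of the algorithm, leaving at most $2^{nB}$ possible outputs. Fix an output $f$ that is within $\epsilon$ of some $g'$ of the above form. A uniform unit vector $q$ satisfies $P(|\langle q,q'\rangle|\ge1/2)\le2e^{-d/8}$ for every $q'$ with $\|q'\|\le1$ (Ball, 1997). By Lemma A.1,
$$P(\|f-g\|_\infty\le\epsilon)\le(2ke^{-d/8})^k\le e^{-kd/16}.$$
A union bound completes the proof. ∎

### A.2 Proof of Theorem 2

Let $n=d+1$ and $z_i(w)=\langle w,\bar x_i\rangle$. We use throughout that $\langle\bar x,\bar x'\rangle\in[3/4,5/4]$ and $1\le\|\bar x\|\le9/8$ on $\mathcal X$. In particular $\lambda\le1/2$ and $N\ge2$.

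We write "poly" for a quantity bounded by a universal power of $N$. We write $A\lesssim B$ if $A/B$ is bounded by a universal power of $N\log(1/\alpha)$. These powers do not depend on $C$. We choose $C$ last, so that every hidden factor is at most $\alpha^{-0.01}$.

#### Particles and programs

We first study an idealized system in which residuals are chosen directly. A *particle* has a sign $s$ and a position $p\in\mathbb R^n$. Its *height* is $\min_iz_i(p)$. A *move* $u\in\mathbb R^n$ has *length* $\|u\|_1$ and carries each particle along the segment from $p$ to
$$p+s\sum_iu_i\mathbf 1\{z_i(p)>0\}\,\bar x_i .$$
The move has *margin* $\gamma>0$ if every particle has $|z_i|\ge\gamma$ along its segment whenever $u_i\ne0$. In that case the move $-u$ undoes it, with the same margin. A *program* is a finite sequence of moves.

When all heights are positive, a move of length at most $\sqrt{n/\lambda}\,\|v\|$ adds any given $v$ to the particles of one sign and $-v$ to the others. We call this a *translation*. It has margin $\gamma$ if all heights are at least $\gamma$ before and after it.

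To *execute* a move $u\ne0$, we allot it $J=\lceil2\|u\|_1/(\eta\epsilon)\rceil$ gradient steps, each with *intended residual* $\rho^t=u/(\eta J)$. Thus $\|\rho^t\|_1\le\epsilon/2$, and $\|\rho^t\|_1\ge\epsilon/4$ if $J>1$. Particles advance by $1/J$ of their segment per step. The *duration* of a set of steps is $\eta$ times their number. For a program started at step $t_0$, its *error* is
$$E_t=\sum_{t_0\le t'<t}\eta\,\|r^{t'}-\rho^{t'}\|_1 .$$

**Lemma A.2.** Suppose a program has margin $\gamma$ for a particle $p$, and a student unit $w$ of the same sign starts within $\delta$ of $p$. If $\delta+2E_t\le\gamma/2$, then the path of $w-p$ up to step $t$ has total length at most $2E_t$.

*Proof.* By induction $\|w-p\|\le\gamma/2$, so $z_i(w)$ and $z_i(p)$ have the same sign whenever $\rho_i\neq0$. The next increment of $w-p$ is therefore $\eta s\sum_i(r_i-\rho_i)\mathbf 1\{z_i(w)>0\}\bar x_i$, whose norm is at most $2\eta\|r-\rho\|_1$. ∎

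The next lemma applies a move to all particles except a chosen set.

**Lemma A.3.** Let $A$ be a set of particles of sign $s$ in a configuration $\mathcal C$. Obtain $\mathcal C'$ by adding $s'\tau\bar x_i$ to every particle outside $A$, where $s'$ is its sign and $\tau\in\mathbb R$. Suppose there are $\theta\ge0$ and $H\ge\gamma$ such that, in both configurations:

1. particles of sign $s$ have height at least $\gamma$, and those of sign $-s$ at least $5H$;
2. $\theta-H\le z_i\le\theta-\gamma$ on $A$, and $z_i\ge\theta+\gamma$ on the other particles of sign $s$.

Then five moves with margin $\gamma$ and total length $\mathrm{poly}\cdot(\theta+H+|\tau|)$ take $\mathcal C$ to $\mathcal C'$. The moves depend only on the inputs and on $s,i,\theta,H,\tau$. Particles outside $A$ keep height at least $\gamma$. Each particle in $A$ has all $|z_j|\ge\gamma$ except during two stretches of the program of length at most $3\gamma$.

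*Proof.* Fix $l\ne i$ and put $h=2H/G_{il}\le8H/3$. Let $x_i^*$ satisfy $z_j(x_i^*)=\mathbf 1\{j=i\}$, so that $\|x_i^*\|\le\lambda^{-1/2}$.

The first move translates sign $s$ by $h\bar x_l-\theta x_i^*$. Afterwards these particles have $z_i\ge H$, and their other coordinates $z_j$ have increased. The opposite sign has height at least $5H-10H/3\ge\gamma$.

The second move is $-sh\mathbf e_l$. It returns every $z_l$ to its original value, so it has margin $\gamma$. Together the two moves subtract $\theta$ from $z_i$ for sign $s$, add $\theta$ for sign $-s$, and change no other $z_j$.

Now $z_i\le-\gamma$ on $A$. The third move, $\tau\mathbf e_i$, fixes $A$ and shifts all other particles, which have height at least $\gamma$ at both ends. The result is what the first two moves would produce from $\mathcal C'$, so reversing them finishes the program.

On $A$, only $z_i$ drops below $\gamma$. It crosses $[-\gamma,\gamma]$ in the second and fourth moves, at rate $G_{il}\ge3/4$ per unit length. ∎

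**Definition A.1.** A *$\gamma$-stack* consists of particles $p_1^s,\dots,p_{k+1}^s$ of each sign $s$ such that:

- **(S1)** $z_1(p_{c+1}^s-p_c^s)\ge2\gamma$ for all $s$ and all $c\le k$;
- **(S2)** $p_{k+1}^++p_{k+1}^-$ is a multiple of $\bar x_1$;
- **(S3)** for some $H$, the particles of one sign have height at least $\gamma$ and $z_1\le H-\gamma$, and those of the other sign have height at least $5H$.

We call $p_{k+1}^\pm$ the *reservoirs* and the other particles *light*. The value $k\le\mathrm{poly}$ is fixed in Step 1. A $\gamma$-stack is also a $\gamma'$-stack for $\gamma'\le\gamma$.

**Lemma A.4.** Any two $\gamma$-stacks in the ball of radius $R$ about the origin are joined by a program with margin $\gamma$, at most $30kn$ moves, and length $\mathrm{poly}\cdot R$. At every moment some reservoir has height at least $\gamma$. Both reservoirs have all $|z_j|\ge\gamma$ outside four stretches of length at most $3\gamma$.

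*Proof.* Put $S=20R\sqrt{n/\lambda}$ and $\Lambda=30kS$. In either stack, apply Lemma A.3 with $i=1$, $\theta=H$, and $A$ equal to all particles of the first sign in (S3). This raises the other sign by any positive multiple of $\bar x_1$. By (S2), we can make the reservoirs sum to $2\Lambda\bar x_1$. A translation then puts both at $\Lambda\bar x_1$. The differences $\Delta_c^s=p_{c+1}^s-p_c^s$ are unchanged. These two preparations account for the four stretches.

By reversibility, it remains to change the differences of the first stack into those of the second. Lemma A.3 with $A=\{p_1^s,\dots,p_c^s\}$, followed by a translation that restores the reservoirs, adds a multiple of $\bar x_i$ to $\Delta_c^s$ and changes no other difference. Condition 2 holds with $\theta=z_i(p_c^s)+\gamma$ and $H=3kS$, provided all differences have norm at most $2S$ and $z_i\ge2\gamma$ before and after. Condition 1 then holds for coefficients of absolute value at most $S$, by the choice of $\Lambda$.

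First add $S\bar x_1$ to every difference, which (S1) permits. Next expand each required change as $\sum_i\tau_i\bar x_i$, where $\sum_i|\tau_i|\le4R\sqrt{n/\lambda}=S/5$, and add the terms one at a time. Throughout these additions every difference has all $z_i\ge3S/4-3R-S/4\ge2\gamma$. Finally subtract $S\bar x_1$, which (S1) for the second stack permits. The number of moves is at most $12+12k(n+2)\le30kn$. ∎

#### Step 1: The target configuration

Put $\epsilon'=\epsilon\lambda/(200n)$ and $k=\lceil25/\epsilon'^2\rceil$. We first reduce the width by sampling, as in Barron (1993). Average $k$ independent units, choosing $s_c\sigma(\langle q_c/\|q_c\|,\bar x\rangle)$ with probability $\|q_c\|$ and the zero unit with the remaining probability. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) each cost a factor of two, and bound the expected uniform error by $4\sup\|\bar x\|/\sqrt k\le\epsilon'$. Fix a sample with at most this error, and pad it with zero units so that it has $k$ units of each sign.

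Let $\kappa=\epsilon'/(5nk)$. Shift each bias by an amount in $[0,\epsilon'/(2k)]$ so that all $|z_i|\ge\kappa$. This is possible because the excluded shifts have measure at most $2n\kappa<\epsilon'/(2k)$. Using $\sigma(z)=\sigma(-z)+z$, orient every unit so that $z_1>0$. We obtain
$$\tilde g(x)=\langle q_0,\bar x\rangle+\sum_{s=\pm}\sum_{c=1}^k s\,\sigma(\langle q_c^s,\bar x\rangle),\qquad\|\tilde g-g\|_\infty\le2\epsilon',$$
where all vectors have norm at most $2$.

**Keys.** Let $i_+=1$, $i_-=2$, and
$$\Phi_+(w)=w,\qquad\Phi_-(w)=w-\sigma(z_1(w))\,\bar x_1/G_{11}.$$
The *key* of a student unit with sign $s$ and initial weight $w$ is $z_{i_s}(\Phi_s(w))$. For $s=-$ it equals $z_2(w^\perp)+\min(z_1(w),0)G_{12}/G_{11}$, where $w^\perp$ is the component orthogonal to $\bar x_1$. These terms are independent, and the first is a centered Gaussian with variance at least $\alpha^2\lambda$. Hence for either sign the key has density at most $1/(\alpha\sqrt\lambda)$. Moreover, the probability $\Pi_s$ of sign $s$ together with a positive key is at least $1/8$.

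**Masses and positions.** Let $M=40kn$, $\nu=\lambda/(10^3n^2M)$ and $R_+=10k/\nu$. The numbers $R_-\ge R_+$ and $\Lambda_0$ are chosen in Lemma A.5. For $c\le k$ define
$$\mu_c^s=\frac{z_1(q_c^s)}{cR_s},\qquad p_c^s=\frac{q_c^s}{\mu_c^s}.$$
Then $z_1(p_c^s)=cR_s$ and $\kappa R_s/3\le|z_i(p_c^s)|\le3kR_s/\kappa$, and these masses sum to at most $0.6\nu$. Give the reservoirs the masses $\mu_{k+1}^s=\pi_s:=\Pi_s-\sum_{c\le k}\mu_c^s\ge1/9$ and the positions
$$p_{k+1}^\pm=\frac{\pi_\mp\Lambda_0\bar x_1\pm q_0}{\pi_++\pi_-}.$$
They sum to $\Lambda_0\bar x_1$, and $\pi_+p_{k+1}^+-\pi_-p_{k+1}^-=q_0$. For large $\Lambda_0$ both are active on all of $\mathcal X$, so
$$\sum_{s}\sum_{c=1}^{k+1}s\,\mu_c^s\,\sigma(\langle p_c^s,\bar x\rangle)=\tilde g(x)\quad\text{on }\mathcal X.\tag{2}$$

**Lemma A.5.** For suitable $R_-,\Lambda_0\le\mathrm{poly}$, this configuration can be reached from a $1$-stack by five moves with margin $1$ and polynomial length, during which both reservoirs have height at least $1$.

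*Proof.* We construct the reverse program. Let $A$ be the positive light particles and $Q=3kR_+/\kappa$.

- Move 1 is $2Q\mathbf e_1$. Afterwards $A$ has height at least $Q/2$ and $z_1\le4Q-1$.
- Moves 2 and 3 are the first two moves in the proof of Lemma A.3, with $s=+$, $i=1$ and $\theta=H=4Q$. Afterwards $z_1\le-1$ on $A$.
- Move 4 is $-\tau\mathbf e_1$, which fixes $A$.
- Move 5 is the negative of move 3, and returns $A$ to height at least $1$.

These moves have margin $1$ on $A$ and shift it rigidly. Let $L_0\ge2Q$ be the total length of moves 1, 2, 3 and 5. It is polynomial and does not depend on $R_-$ or $\Lambda_0$. Set
$$R_-=10L_0/\kappa,\qquad\tau=\frac{\pi_-\Lambda_0}{\pi_++\pi_-}-10L_0 .$$

The negative light particles start with all $|z_i|\ge3L_0$. In moves 1–3 they therefore keep margin $1$, and their gaps in $z_1$ remain at least $2$. Move 4 adds $\tau\bar x_1$ to every negative particle. For a large enough polynomial $\Lambda_0$, all negative particles have height at least $75L_0$ throughout move 5, and their reservoir lies above the others by at least $2$ in $z_1$.

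The positive reservoir always has height at least $6L_0$ and ends with $z_1\le15L_0-1$, while $z_1\le2L_0$ on $A$. Both reservoirs have height at least $1$ throughout, so their sum is preserved. The result is a $1$-stack with $H=15L_0$. ∎

#### Step 2: From the initialization to a stack

Choose thresholds $0=\theta_0^s<\dots<\theta_k^s<\theta_{k+1}^s=\infty$ so that a unit has sign $s$ and key in $(\theta_{c-1}^s,\theta_c^s]$ with probability $\mu_c^s$. Put $b=\alpha(\sqrt n+\sqrt{2\log(1/\alpha)})$, so that $P(\|w^0\|>b)\le\alpha$. Since $\pi_s>\alpha$, we have $\theta_k^s\le2b$.

Call a unit *stray* if $\|w^0\|>b$ or its key is within $\alpha^{1.9}$ of a threshold. This has probability $\lesssim\alpha^{0.9}$. *Group* $(s,c)$ consists of the non-stray units of sign $s$ with key in $(\theta_{c-1}^s,\theta_c^s]$. The remaining non-stray units have negative keys, and we call them *discarded*. Let $\hat\mu_c^s$ be the fraction of units in group $(s,c)$, and let $W_t=\frac1m\sum_j\|w_j^t\|$.

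Since $m\ge\alpha^{-3}$, Hoeffding's inequality and Gaussian concentration show that, with probability at least $1-e^{-1/\alpha}$,
$$|\hat\mu_c^s-\mu_c^s|\lesssim\alpha^{0.9}\ \text{ for all }s,c,\qquad\text{the stray fraction is}\lesssim\alpha^{0.9},\qquad W_0\le b .$$
The rest of the proof is deterministic on this event. Light and stray units together form a fraction at most $\nu$, and each reservoir group forms a fraction at least $1/10$.

In Steps 2 and 3 we use the labels $y^t=\rho^t$. Then $\|f_t\|_\infty\le2W_t$ and $W_{t+1}\le W_t+2\eta(\|\rho^t\|_1+2nW_t)$. Consequently, after polynomially many moves of total length $\lesssim\zeta$, where $\alpha\le\zeta\le\alpha^{2/3}$, the duration is $\lesssim\zeta$ and
$$\|f_t\|_\infty\lesssim\zeta,\qquad E_t\lesssim\zeta^2.\tag{3}$$
The program of this step has length $\lesssim\alpha$. Its total error $E$ therefore satisfies $E+\eta\lesssim\alpha^2$, which is far below $\alpha^{1.9}$.

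We need one observation about moves without a margin. Suppose a move $-sL\mathbf e_i$ with $L\ge10b$ acts on a unit of sign $s$ at $w$, with $\|w\|\le2b$. Then the unit ends within $O(E+\eta)$ of
$$w-\sigma(z_i(w))\,\bar x_i/G_{ii},\tag{4}$$
a point of norm at most $\|w\|$. Indeed, its position is $w-\tau\bar x_i$ up to an error that changes the norm and each $z_j$ by at most $2E$. Here $\tau$ starts at zero, and grows by $\eta|\rho_i|\le\eta$ exactly at the steps where the unit is active on $x_i$. Hence $\tau\le\sigma(z_i(w))/G_{ii}+2E+\eta<L$. The unit is therefore inactive on $x_i$ at some step, which gives $\tau\ge z_i(w)/G_{ii}-2E$.

**Collecting the groups.** Let $\mathbf 1$ be the all-ones vector, $L_2=10^3(n^2+k)b$ and $L_1=100L_2$. Execute the four moves
$$L_1\mathbf e_1,\qquad-L_2\mathbf e_2,\qquad-10b\,\mathbf 1,\qquad100nb\,\mathbf 1 .$$
By Lemma A.2 and (4), the first move lifts the positive groups and brings each non-stray negative unit to $\Phi_-(w^0)$, up to $O(E+\eta)$. The second lifts the negative groups, and leaves every discarded unit with norm at most $2b$. The last two moves act on the groups as translations. Thus a unit of group $(s,c)$ ends within $O(E+\eta)$ of $\Phi_s(w^0)+o_s$, where
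$$o_-=L_2\bar x_2+(10b-100nb)\sum_i\bar x_i,\qquad o_+=L_1\bar x_1-o_- .$$

In the last two moves, (3) gives $|r_i^t-\rho_i^t|\le|\rho_i^t|/2$. During the third move, as long as a discarded positive unit is active on some input, all its $z_j$ fall by at least $\frac38\eta|\rho_1^t|$ per step. They start below $3b$, so the unit becomes inactive on every input and never moves again. Discarded negative units have all $z_j\le15nb$ after this move, and the fourth move deactivates them in the same way. Discarded units therefore remain inactive on the inputs forever, with norm $\lesssim\alpha$.

**Separating the groups.** Regard the points $\Phi_s(w^0)+o_s$ as particles. For each sign $s$ and for $c=1,\dots,k$ in turn, apply Lemma A.3 with $A$ the union of groups $(s,1),\dots,(s,c)$ and
$$i=i_s,\qquad\theta=\theta_c^s+z_i(o_s),\qquad H=30kb,\qquad\gamma=\alpha^{1.9},\qquad\tau=20sb .$$
Follow it by the translation that restores the particles outside $A$. The net effect is to subtract $20b\,\bar x_{i_s}$ from $A$. Condition 1 holds by the choice of $L_1$ and $L_2$. Condition 2 holds because earlier applications only lowered the groups below $c$, by at most $25kb$ in $z_i$. None of these moves depends on the initialization.

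By Lemma A.2, every unit of group $(s,c)$ now lies within $2b$ of
$$o_s-20b\,(k+1-c)\,\bar x_{i_s}.$$
These points form a $5b$-stack, with $H=2L_2$ in (S3). From now on we assign each group its single particle.

#### Step 3: Enlarging the stack

Let $\beta=\alpha^{2/3}$. Multiplying the stack by $\beta/(5b)$ gives a $\beta$-stack. Lemma A.4 joins the two with margin $5b$ and length $\lesssim\beta$. By (3) the error is $\lesssim\alpha^{4/3}$, which is less than $b/4$. By Lemma A.2, every unit in a group ends within $3b$ of its particle.

#### Step 4: Reaching the target

By Lemmas A.4 and A.5, a program with margin $\beta$, polynomial length and at most $M$ moves leads from this stack to the target configuration. Let $p_c^s(t)$ be its particles. We use the checkpoints and labels
$$g_t(x)=\sum_{s,c}s\,\mu_c^s\,\sigma(\langle p_c^s(t),\bar x\rangle),\qquad y^t=g_t(\boldsymbol x)+\rho^t .$$
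Put $\Delta_t=f_t(\boldsymbol x)-g_t(\boldsymbol x)=\rho^t-r^t$, and count $E_t$ from the start of this step. We claim that $E_t\lesssim\alpha^{0.9}$ throughout.

Consider steps at which $E_t\le\beta/10$. By Lemma A.2, each unit in a group is within $3b+2E_t$ of its particle. Every unit and particle travels a polynomial distance. The strays, the discarded units and the errors in the masses therefore contribute $\lesssim\alpha^{0.9}$ to the output, and
$$\|f_t-g_t\|_\infty\le3E_t+\delta,\qquad\text{where }\delta\lesssim\alpha^{0.9}.\tag{5}$$

The steps that meet the four stretches of Lemma A.4 form at most four *short* intervals. The other steps form at most five *long* intervals. We show that every such interval $[t_0,t_1]$ satisfies
$$E_{t_1}\lesssim E_{t_0}+\alpha^{0.9}.\tag{6}$$

**Short intervals.** Their duration is $\lesssim\beta$, and hence at most $1/n$. By (5), $E_{t+1}\le E_t+\eta n(3E_t+\delta)$, which gives (6).

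**Long intervals.** Each reservoir particle has a constant activation pattern, shared by all units of its group. Write this pattern as a diagonal zero-one matrix $P_s$. By Lemmas A.4 and A.5, one of the two is the identity. Hence
$$K=\sum_s\hat\mu_{k+1}^sP_sGP_s\qquad\text{satisfies}\qquad\frac\lambda{10}I\preceq K\preceq2nI .$$

For a unit $j$ in a group, let $p_j$ be its particle, and define its *discrepancy* on input $i$ as
$$\tfrac1m\,a_j\big[\sigma(z_i(w_j))-\sigma(z_i(p_j))\big].$$
By (1), the total discrepancy of the reservoir units changes in one step by exactly $\eta K(r^t-\rho^t)=-\eta K\Delta_t$. Let $U_t$ be the rest of $\Delta_t$. Then
$$\Delta_{t+1}=(I-\eta K)\Delta_t+U_{t+1}-U_t .$$
Taking Euclidean norms and summing gives
$$E_{t_1}-E_{t_0}\le\frac{10\sqrt n}\lambda\Big(\|\Delta_{t_0}\|_1+\sum_{t=t_0}^{t_1-1}\|U_{t+1}-U_t\|_1\Big).\tag{7}$$

The vector $U_t$ has three parts: the outputs of the strays, the terms $s(\hat\mu_c^s-\mu_c^s)\sigma(z_i(p_c^s))$, and the discrepancies of the light units. The first two have total variation $\lesssim\alpha^{0.9}$, because all paths have polynomial length.

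For the third part, fix a light unit $j$ and an input $i$. Write $\zeta_t=z_i(p_j(t))$ and $\xi_t=z_i(w_j^t)-\zeta_t$. By Lemma A.2, both $|\xi_t|$ and the total variation of $\xi_t$ are at most $\Xi=6b+4E_{t_1}$. The function
$$\psi(\zeta,\xi)=\sigma(\zeta+\xi)-\sigma(\zeta)$$
is $1$-Lipschitz in each argument. For $|\xi|\le\Xi$, it is unchanged when $\zeta$ is clipped to $[-\Xi,\Xi]$. The clipped $\zeta_t$ is monotone during each move, so its total variation is at most $2M\Xi$. Hence $\psi(\zeta_t,\xi_t)$ has total variation at most $3M\Xi$. This bound depends on the number of moves but not on their length.

The light units thus contribute at most $3Mn\nu\,\Xi$ to the sum in (7). The resulting coefficient of $E_{t_1}$ on the right of (7) is at most
$$120Mn^{3/2}\nu/\lambda<1/2 .$$
Absorbing this term and bounding $\Delta_{t_0}$ by (5) proves (6).

**Closing the estimate.** Applying (6) at most nine times gives $E_t\lesssim\alpha^{0.9}$ as long as $E_t\le\beta/10$. If $E_t$ ever exceeded $\beta/20$, then by (5) it would be at most $\beta/10$ at the first such step. The estimate would apply up to that step and give $E_t<\beta/20$, a contradiction. This proves the claim.

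Let $T$ be the step at which the program ends. Then $\eta T\le\mathrm{poly}$, and the labels are polynomially bounded. By (3) and (5), $\|r^t\|\le\epsilon$ for $t<T$. By (2) and (5),
$$\|f_T-g\|_\infty\le3\epsilon'.$$

#### Step 5: Fitting the last checkpoint

For $t\ge T$ we use $y^t=g(\boldsymbol x)$. At step $T$ all reservoir units have height at least $1/2$. As long as they remain active on every input, they contribute a multiple of $G$ to the kernel with coefficient at least $1/5$. Light and stray units change $f_t(\boldsymbol x)$ by at most $2\eta n\nu\|r^t\|$ per step. Hence $\|r^{t+1}\|\le(1-\eta\lambda/10)\|r^t\|$, and over these steps
$$\sum_{t}\eta\|r^t\|_1\le\frac{10\sqrt n}{\lambda}\cdot3\sqrt n\,\epsilon'=0.15\,\epsilon .$$
No preactivation at any point of $\mathcal X$ changes by more than $\frac54\cdot0.15\epsilon<\epsilon/5$. By induction the reservoir units stay active forever. Therefore $r^t\to0$, and for all $t\ge T$ we have $\|r^t\|\le3\sqrt n\,\epsilon'\le\epsilon$ and $\|f_t-g\|_\infty\le3\epsilon'+\epsilon/5\le\epsilon$. ∎

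**Remark A.1.** Rounding the labels to multiples of $\alpha^2\eta$ does not affect the error bounds. The rounding error is absorbed by (3) in Steps 2 and 3. In Step 4 it can be included in $\Delta_t$ and $U_t$, where its total variation is $\lesssim\alpha^2$. In Step 5 it is constant, and the student converges to the rounded labels.

### A.3 Proof of Proposition 3

Take a unit vector $u$ orthogonal to all inputs, and let $g(x)=\sigma(\langle u,x\rangle)$. Reflection across $u^\perp$ preserves both the initialization law and the update (1). Hence $(f_t(u/2),f_t(-u/2))$ is exchangeable. If $\|f_t-g\|_\infty<1/4$, then $f_t(u/2)>f_t(-u/2)$, and this has probability at most $1/2$. ∎

### A.4 Proof of Corollary 4

**(a)** For a unit vector $(w,w_0)$ and $\tau<1/2$, we have $P(|\langle w,x\rangle+w_0|\le\tau)=O(\sqrt d\,\tau)$. Indeed, the event is empty if $\|w\|\le1/2$, and otherwise $\langle w,x\rangle$ has density $O(\sqrt d)$. By a union bound, with probability at least $0.99$ every $\bar x_i$ is at distance $\Omega(d^{-3/2})$ from the span of the others. The inverse squares of these distances sum to $\operatorname{Tr}G^{-1}$, so $\lambda=\Omega(d^{-4})$.

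**(b)** For a fixed label vector, the law of $f$ is rotation invariant. We may therefore replace $g$ by an independent uniform rotation of it, with orthonormal directions $q_1,\dots,q_d$. Given its predecessors, each $q_c$ with $c\le\lfloor d/2\rfloor$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. As in the proof of Theorem 1, it satisfies the conclusion of Lemma A.1 with conditional probability at most $2de^{-d/16}$. Multiply these bounds and sum over the label vectors. ∎

### A.5 Proof of Theorem 5

We write vectors as $(h';h^{(d+1)},h^{(d+2)})$. The inputs are
$$x^A=(0;1,0),\qquad x^B=(0;1,1),\qquad x^C=(0;0,1),$$
together with the basis
$$\mathcal W=\{(\mathbf e_i;-1,2):i\le d\}\cup\{(0;-1,2),\,(0;-1,3)\}.$$
All inputs have norm between $1$ and $4$. Inner products within $\mathcal W\cup\{x^B\}$ lie in $[1,10]$. Every $x\in\mathcal W$ has $\langle x,x^A\rangle=-1$ and $\langle x,x^C\rangle\ge2$.

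We give input $x$ the label $x+u_x/\eta$, and call $u_x\in\mathbb R^D$ its *impulse*. In the *ideal* process, a unit with $v=s\mathbf e_o$ moves in one step by
$$s\sum_xu_x^{(o)}\,\mathbf 1\{\langle w,x\rangle>0\}\,x .$$
Put $b_0=\alpha m$, $b_1=10b_0$, $b_2=20Db_1$ and $b_3=100Db_2$. Define $\theta_1>\dots>\theta_k=0$ by $P(\langle w^0,x^C\rangle>\theta_c)=c/(2k)$, and let $\theta_0=\infty$. Note that $\theta_1\le b_0$.

Call a unit *kept* if $\langle w^0,x^A\rangle>0$. Group $(o,s,c)$ consists of the kept units with $v=s\mathbf e_o$ and $\theta_c<\langle w^0,x^C\rangle\le\theta_{c-1}$. It has probability $\mu=1/(8Dk)$. With probability at least $1-\epsilon$, the following hold in all blocks:

- every $\|w^0\|\le b_0$;
- every $|\langle w^0,x\rangle|$, for $x$ an input, and every $|\langle w^0,x^C\rangle-\theta_c|$ is at least $\alpha m^{-3}$;
- every group's fraction is within $\epsilon\mu/(4kD)$ of $\mu$.

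**Preparation.** The first four steps use the same impulse in all $D$ output coordinates.

1. Apply $b_3$ on $x^A$. Kept units move by $sb_3x^A$. Through step 4, the positive ones are active on $x^B$ and inactive on $\mathcal W$. The negative ones are active on all of $\mathcal W$ and inactive on $x^B$.
2. Apply $-b_1$ on every input of $\mathcal W\cup\{x^B\}$. Positive units that are not kept end up inactive on all these inputs.
3. Apply $b_2$ on the same inputs. Negative units that are not kept had preactivations at most $4b_0+10(D+1)b_1\le b_2-b_0$ there, so they also end up inactive.
4. Use $x^B$ for the positive units and $\mathcal W$ for the negative units to bring every kept unit to $w^0+b_3x^A-2b_0x^B$.

Since $3x^C=x^B+(0;-1,2)$, units that are not kept are also inactive on $x^C$. We do not use $x^A$ again, so they stay fixed. Kept units are now active on $x^B$ and inactive on $\mathcal W\cup\{x^C\}$.

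**Writing.** For each sign $s$ and for $c=1,\dots,k$ in turn, take the following four steps, simultaneously in all coordinates $o\le d$. The last two coordinates receive no impulses.

1. Use $x^B$ to bring the remaining kept units of sign $s$ to $w^0+b_3x^A-\theta_cx^B$. The opposite sign moves farther from activation on $x^C$. Exactly the groups $(o,s,c)$ are now active on $x^C$.
2. Apply $sb_3$ on $x^C$. These groups become active on all of $\mathcal W$, and no other unit is active there.
3. Use the basis $\mathcal W$ to bring each of their units to $w^0+\mu^{-1}(q_{osc};-2,-2)$. We call these units *written*. They are inactive within distance $1/4$ of every input.
4. Apply the negative of the impulse of step 1.

**The actual process.** Here $\lesssim$ hides a universal power of $m$. With $J_\ell=\partial h_L/\partial h_\ell$, the actual update of a unit in block $\ell$ is
$$\sum_x\big\langle u_x+\eta\,(x-h_L(x)),\,J_\ell(x)v\big\rangle\,\mathbf 1\{\langle w,h_{\ell-1}(x)\rangle>0\}\,h_{\ell-1}(x).$$
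We argue by induction on the step. Unwritten units have norm $\lesssim\alpha$, and written units are inactive near the inputs. Hence $\|h_\ell(x)-x\|\lesssim\alpha$ and $\|J_\ell(x)-I\|\lesssim\alpha$ at every training input.

Suppose the activations agree with the ideal ones on all inputs with a nonzero impulse. A unit that is not being written is active only on inputs with impulse $\lesssim\alpha$, so its update has error $\lesssim\alpha^2$. A unit being written incurs error $\lesssim\alpha$ and never moves again. Summed over the $8k+4$ steps, the preactivation errors of unwritten units are $\lesssim\alpha^2$. Their ideal preactivations on inputs with a nonzero impulse have absolute value at least $\alpha m^{-3}$. For large $C$ the activations therefore agree at the next step too, which completes the induction.

Finally, consider a test input. Only unwritten units write to the last two coordinates, so these stay $\lesssim\alpha$ as long as $\|h'\|\le1$. A written unit of group $(o,s,c)$ then outputs $\mu^{-1}\sigma(\langle q_{osc},h'\rangle)$ up to an error $\lesssim\alpha$. The errors in the group fractions contribute at most $\epsilon/2$ to the output of a block, and all other errors contribute $\lesssim\alpha$. For large $C$ their sum is at most $\epsilon$. ∎
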